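\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rmk}[defn]{Remark}
\newtheorem{exam}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pt}{\mathscr{P}_{2}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\operatorname{OT}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
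\newcommand{\Scal}{\operatorname{Scal}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\mom}{\mathrm{m}}
\newcommand{\1}{\mathbf{1}}

\title{Blow-up asymptotics of the transport-relaxed\\ Schr\"odinger bridge with general marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Xu and Zhang replaced the marginal constraints of the Schr\"odinger bridge by transport penalties of strength $1/\eps$. For finitely supported marginals on $\R^d$, they showed that the optimal value is $-d\log\eps$, plus the value of a discrete bridge, plus $o(1)$. We extend this theorem to arbitrary marginals with finite second moments, for which the coefficient $d$ drops by the average of their information dimensions. We identify the constant term for mixtures of rectifiable measures of any dimensions. When the reference log-density has bounded Hessian, the value splits into two single-marginal terms and an entropic transport cost, with an explicit error of the optimal order $\eps$ that does not depend on the fine structure of the marginals. For smooth marginals on closed submanifolds, finite sets included, we obtain an expansion to all orders. Its first correction involves the Fisher information of the limiting bridge and the scalar curvature of the supports.
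\end{abstract}

\section{Introduction}
The problem of \citet{schrodinger} asks for the coupling of two probability measures $\mu,\nu$ on $\R^d$ that is closest in relative entropy to a reference measure $\gamma$. If $\gamma$ has a Lebesgue density $\rho$ and one marginal is singular, then every coupling has infinite entropy. Singular marginals are common in applications: a sample is atomic, and the population behind it is often modelled on a set of low dimension.

To handle samples, \citet{jxz} introduced the transport-relaxed bridge
\begin{equation}\label{eqn-tsb}
V_\eps:=\inf_{\pi}I^\eps(\pi),\qquad I^\eps(\pi):=\eps^{-1}\ot(\mu,\pi_x)+\eps^{-1}\ot(\nu,\pi_y)+H(\pi|\gamma).
\end{equation}
Here $\pi$ is a probability measure on $\R^d\times\R^d$ with marginals $\pi_x,\pi_y$, and $\ot=\frac12W_2^2$. Let $\pi^\eps$ be the minimizer. Their Theorem 4.2 assumes that $\mu$ and $\nu$ have finite supports $\{x_i\}$ and $\{y_j\}$, and that $\rho$ is positive, bounded and continuous at each $(x_i,y_j)$. It states that
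\begin{equation}\label{eqn-jxz}
V_\eps=-d\log\eps+H(\pi^0|\sigma)+o(1),\qquad \sigma=\sum_{i,j}(2\pi)^d\rho(x_i,y_j)\delta_{(x_i,y_j)},
\end{equation}
and that $\pi^\eps\to\pi^0$ weakly, where $\pi^0$ minimizes $H(\cdot|\sigma)$ among couplings of $\mu$ and $\nu$.

The proof of \eqref{eqn-jxz} works in a finite-dimensional dual problem and applies Laplace's method at each pair of atoms. It therefore describes the regime in which $\sqrt\eps$ is much smaller than the distances between atoms. It does not treat other singular marginals, and it gives no rate. This paper addresses all three points.

\subsection{Main results}
Our description uses two simpler problems. The first is the \emph{entropy envelope} of a single marginal,
\begin{equation}\label{eqn-env}
M_\eps(\mu):=\inf_{\alpha}\{\eps^{-1}\ot(\mu,\alpha)+\Ent(\alpha)\},
\end{equation}
where $\Ent$ is the entropy relative to Lebesgue measure. The second is entropic optimal transport with cost $c=-\log\rho$,
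\begin{equation}\label{eqn-eot}
S:=\inf_{\pi\in\Pi(\mu,\nu)}\{H(\pi|\mu\otimes\nu)+E_\pi[c]\}.
\end{equation}
We write $\pi^0$ for its minimizer, which agrees with the coupling in \eqref{eqn-jxz} in the discrete case.

Theorem \ref{thm-blowup} treats arbitrary marginals with finite second moments. Its hypothesis on $\rho$ is implied by the hypotheses of \eqref{eqn-jxz}, and it allows $\rho$ to vanish. We prove that $\pi^\eps\to\pi^0$ in $W_2$ and that
\begin{equation}\label{eqn-split}
V_\eps=M_\eps(\mu)+M_\eps(\nu)+S+o(1).
\end{equation}
This determines $V_\eps$ up to a bounded error from the Shannon entropies of the marginals at scale $\sqrt\eps$. In particular, if their information dimensions exist, then
\begin{equation}\label{eqn-kappa}
\lim_{\eps\to0}\frac{V_\eps}{\log(1/\eps)}=\kappa:=d-\frac{\dim\mu+\dim\nu}{2}.
\end{equation}
For stratified marginals (Definition \ref{defn-strat}), which may combine atoms, curves, surfaces and densities, the full statement \eqref{eqn-jxz} survives:
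\begin{equation}\label{eqn-two}
V_\eps=-\kappa\log\eps+H(\pi^0|\sigma)+o(1).
\end{equation}
On the product of a $k$-dimensional and an $l$-dimensional stratum, $\sigma$ is now $(2\pi)^{d-(k+l)/2}\rho\,\mathcal H^k\otimes\mathcal H^l$, where $\mathcal H^k$ is Hausdorff measure.

Theorem \ref{thm-rate} makes \eqref{eqn-split} non-asymptotic. Suppose that $c\ge0$ and $\|\nabla^2c\|\le L$, which after normalization covers Gaussian and Brownian references. Then, for all marginals and all $\eps\le1/L$,
\begin{equation*}
-(10d+3S)L\eps\le V_\eps-M_\eps(\mu)-M_\eps(\nu)-S\le2dL\eps .
\end{equation*}
Moreover, if $\pi^\eps$ is transported back to the prescribed marginals, its entropy relative to $\pi^0$ is at most $(12d+3S)L\eps$. Neither the number of atoms nor their spacing enters these bounds. The order $\eps$ is optimal in each of them, and so is the constant $2d$.

Theorem \ref{thm-all} concerns smooth marginals on closed submanifolds whose product is $\Sigma$. It shows that $V_\eps+\kappa\log\eps$ has an asymptotic expansion in integer powers of $\eps$, beginning with
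\begin{equation*}
H(\pi^0|\sigma)-\frac{\eps}{2}\int_\Sigma\Bigl(\Bigl|\nabla_\Sigma\log\frac{\mathrm d\pi^0}{\mathrm d\sigma}\Bigr|^2+\Scal+\frac{\Delta^\perp\rho-2\langle\mathbf H,\nabla\rho\rangle}{\rho}\Bigr)\md\pi^0+O(\eps^2).
\end{equation*}
Here $\Scal$ is the scalar curvature of $\Sigma$, $\mathbf H$ is its mean curvature vector, and $\Delta^\perp$ is the trace of the Hessian over the normal space. For smooth $\rho$, the zero-dimensional case expands the $o(1)$ in \eqref{eqn-jxz} to every order.

\subsection{Related literature}
The closest work is \citet{jxz}. Besides \eqref{eqn-jxz}, it proves convergence of $\pi^\eps$ when the classical bridge exists, and dual attainment for finitely supported marginals. Other soft constraints are studied by \citet{garg} and \citet{ma}, and a martingale version with one Wasserstein penalty by \citet{cxz}. Infimal convolutions of entropy and transport cost, with their duality theory, appear in \citet{birrell} and \citet{baptista}. Our duality statement, Theorem \ref{thm-dual}, serves as a tool. Its proof adapts the first variation argument of \citet[Chapter 7]{santambrogio} to the whole space.

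For positive continuous $\rho$, weak convergence of $\pi^\eps$ also follows from the stability theorem of \citet{gnb}, once its marginals are known to converge. That theorem gives neither the value nor a rate, which are our main subject. We borrow two ideas from Eckstein and Nutz. One is to move a coupling to new marginals through a product of kernels and use data processing \citep{en22}. The other is to cancel a first-order Taylor term by a martingale coupling \citep{en24}.

The minimizer in \eqref{eqn-env} is one step of the scheme of \citet{jko}, and $M_\eps$ is a Moreau--Yosida regularization; see \citet{cc}. Information dimension is due to \citet{renyi}. It plays a related role in rate-distortion theory \citep{kd} and in the small-noise limit of entropic transport \citep{cpt}, where it arises from the block approximation of \citet{cdps}. Entropies of rectifiable and stratified measures are studied by \citet{koliander} and \citet{vigneaux}, and expansions for Gaussian smoothings of singular measures by \citet{bd}. The scalar curvature enters our expansion by the same computation as in the tube formula of \citet{weyl}.

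\subsection{Outline}
Section \ref{sec-pre} collects standard facts, and Section \ref{sec-dual} constructs the optimal potentials. Section \ref{sec-env} analyzes the entropy envelope. The three main theorems are proved in Sections \ref{sec-blowup}, \ref{sec-rate} and \ref{sec-all}. Section \ref{sec-exam} tests their hypotheses and constants on examples.

\section{Preliminaries}\label{sec-pre}
\subsection{Notations}
Let $\Pt(\R^n)$ be the set of probability measures $\alpha$ with $\mom(\alpha):=\int|x|^2\md\alpha<\infty$. The infima in \eqref{eqn-tsb} and \eqref{eqn-env} are taken over $\Pt$. We write $\Pi(\mu,\nu)$ for the set of couplings, $T_\#$ for pushforward, $u^*$ for the Legendre transform, $z=(x,y)$, and $(u\oplus v)(z)=u(x)+v(y)$.

We set $H(\alpha|\lambda)=E_\alpha[\log(\mathrm d\alpha/\mathrm d\lambda)]$ if $\alpha\ll\lambda$, and $H(\alpha|\lambda)=+\infty$ otherwise. The mutual information is $\MI(\pi)=H(\pi|\pi_x\otimes\pi_y)$. For a random vector $Z$ and an event $B$, the symbols $\Ent(Z)$ and $\Ent(Z|B)$ refer to the law of $Z$ and to its conditional law given $B$.

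For a probability vector $p$, let $h(p)=-\sum_ip_i\log p_i$. Let $h_\delta(\mu)$ be this quantity for the $\mu$-masses of the cubes $\delta(j+[0,1)^d)$, $j\in\mathbb Z^d$. It is finite for $\mu\in\Pt(\R^d)$. The \emph{information dimension} is $\dim\mu=\lim_{\delta\to0}h_\delta(\mu)/\log(1/\delta)$, when the limit exists.

Throughout, $\mu,\nu\in\Pt(\R^d)$, and $\gamma$ is a nonzero measure with a bounded Borel density $\rho$. Its mass may be infinite. Multiplying $\gamma$ by a constant shifts $V_\eps$ and $S$ equally and changes no optimizer. We therefore normalize $\rho\le1$, so that $c=-\log\rho$ takes values in $[0,\infty]$.

\subsection{Entropy and optimal transport}
We refer to \citet{nutz} for the basic properties of relative entropy. On pairs of probability measures it is jointly weakly lower semicontinuous, and it decreases when both are passed through the same kernel. In particular, $\MI$ decreases when the two coordinates are passed through independent kernels. We call this \emph{data processing}.

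The identity $H(\pi|\gamma)=H(\pi|e^{-|z|}\gamma)-E_\pi|z|$ shows that $H(\pi|\gamma)\ge-C-\sqrt{\mom(\pi)}$. It also shows that $H(\cdot|\gamma)$, and likewise $\Ent$, is lower semicontinuous along weakly convergent sequences with bounded second moments. Comparison with a Gaussian gives
\begin{equation}\label{eqn-entlow}
\Ent(\alpha)\ge-\tfrac n2\log(2\pi)-\tfrac12\mom(\alpha),\qquad\alpha\in\Pt(\R^n).
\end{equation}
For $\pi\in\Pt(\R^{2d})$ we have the chain rule
\begin{equation}\label{eqn-chain}
H(\pi|\gamma)=\Ent(\pi_x)+\Ent(\pi_y)+F(\pi),\qquad F(\pi):=\MI(\pi)+E_\pi[c].
\end{equation}
For a countable mixture $\alpha=\sum_ip_i\alpha_i\in\Pt$ with $h(p)<\infty$,
\begin{equation}\label{eqn-mix}
\sum_ip_i\Ent(\alpha_i)=\Ent(\alpha)+\sum_ip_iH(\alpha_i|\alpha),\qquad 0\le\sum_ip_iH(\alpha_i|\alpha)\le h(p).
\end{equation}
The last inequality is an equality when the $\alpha_i$ are mutually singular.

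\begin{thm}\label{thm-known}
The following results are classical.
\begin{enumerate}[(i)]
\item \citep{brenier,mccann} If $\alpha,\mu\in\Pt(\R^d)$ and $\alpha$ has a density, then $(\nabla u)_\#\alpha=\mu$ for some convex $u$. The map $\nabla u$ is $\alpha$-a.e.\ unique and attains $\ot(\mu,\alpha)$.
\item \citep{csiszar} If $S<\infty$, then \eqref{eqn-eot} has a unique minimizer $\pi^0$, and $F(\pi)\ge S+H(\pi|\pi^0)$ for all $\pi\in\Pi(\mu,\nu)$.
\item \citep[Section 4]{nutz} If $c$ is bounded on $\supp\mu\times\supp\nu$, then $\pi^0=e^{a\oplus b}\rho\,\mu\otimes\nu$ for some bounded measurable $a,b$.
\item \citep{strassen} If $\mu,\alpha\in\Pt(\R^d)$ and $E_\mu[\phi]\le E_\alpha[\phi]$ for all convex Lipschitz $\phi$, then there is a coupling $(X,X')$ of $\mu$ and $\alpha$ with $E[X'|X]=X$.
\end{enumerate}
\end{thm}

\subsection{Integration by parts}
\begin{lem}\label{lem-ibp}
Let $p$ be a positive, locally Lipschitz probability density on $\R^n$ with $\zeta:=-\nabla\log p\in L^2(p)$. Let $\xi\in L^2(p)$ be a locally bounded vector field with $\dv\xi\ge a$ in the sense of distributions, where $a\in\R$. Then $E_p\langle\xi,\zeta\rangle\ge a$.
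\end{lem}
\begin{proof}
By mollification, $-\int\langle\xi,\nabla f\rangle\ge a\int f$ for every nonnegative Lipschitz $f$ with compact support. Take $f=p\,\chi(\cdot/R)$, with $\chi$ a smooth cutoff equal to $1$ near the origin, and let $R\to\infty$.
\end{proof}

\section{Duality and optimal potentials}\label{sec-dual}
For convex functions $u,v:\R^d\to\R$, set $w=w_{u,v}:=\eps^{-1}(u\oplus v-\frac12|z|^2)$ and
\begin{equation*}
U^\eps(u,v):=\eps^{-1}E_\mu[\tfrac12|x|^2-u^*]+\eps^{-1}E_\nu[\tfrac12|y|^2-v^*]-\int e^w\md\gamma+1\in[-\infty,\infty).
\end{equation*}
The optimality conditions are
\begin{equation}\label{eqn-opt}
\pi:=e^w\gamma\in\Pt(\R^{2d}),\qquad(\nabla u)_\#\pi_x=\mu,\qquad(\nabla v)_\#\pi_y=\nu .
\end{equation}

\begin{thm}\label{thm-dual}
Let $\eps>0$.
\begin{enumerate}[(i)]
\item The value $V_\eps$ is finite and is attained at a unique $\pi^\eps$. Moreover, $V_\eps\ge U^\eps(u,v)$ for all $u,v$.
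\item If $(u,v)$ satisfies \eqref{eqn-opt}, then $\pi^\eps=e^w\gamma$ and $V_\eps=U^\eps(u,v)$.
\item If $\rho>0$ a.e., then \eqref{eqn-opt} has a solution. It is the only maximizer of $U^\eps$, up to the shifts $(u+r,v-r)$ with $r\in\R$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1.} The functional $I^\eps$ is finite at the normalized restriction of $\gamma$ to a large ball. Since $\ot(\mu,\pi_x)\ge\frac14\mom(\pi_x)-\frac12\mom(\mu)$, it is bounded below, and minimizing sequences have bounded second moments. Lower semicontinuity gives a minimizer, which is unique by strict convexity.

\emph{Step 2.} For $\alpha\in\Pt$ and $u\in L^1(\alpha)$, the Fenchel inequality gives
\begin{equation}\label{eqn-kant}
\ot(\mu,\alpha)\ge E_\mu[\tfrac12|x|^2-u^*]+E_\alpha[\tfrac12|x|^2-u].
\end{equation}
Suppose that $\alpha$ has a density and $(\nabla u)_\#\alpha=\mu$. We have $u(x)+u^*(\nabla u(x))=\langle x,\nabla u(x)\rangle$ a.e., and both $u$ and $u^*$ have affine minorants. Hence $u\in L^1(\alpha)$, $u^*\in L^1(\mu)$, and \eqref{eqn-kant} is an equality. This shows that $I^\eps(e^w\gamma)=U^\eps(u,v)$ under \eqref{eqn-opt}.

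Now take any $\pi$ and $(u,v)$ with $I^\eps(\pi)<\infty$ and $U^\eps(u,v)>-\infty$, and write $p=\mathrm d\pi/\mathrm d\gamma=qe^w$. Young's inequality $pw\le p\log p-p+e^w$ and the affine minorants show that $u\in L^1(\pi_x)$ and $v\in L^1(\pi_y)$. We combine \eqref{eqn-kant} for both marginals with $H(\pi|\gamma)=E_\pi[w+\log q]$ to get
\begin{equation*}
I^\eps(\pi)-U^\eps(u,v)\ge\int(q\log q-q+1)e^w\md\gamma\ge0 .
\end{equation*}
This proves (i) and (ii). It also shows that $U^\eps(u,v)=V_\eps$ forces $e^w\gamma=\pi^\eps$, which determines $u\oplus v$ when $\rho>0$ a.e.

\emph{Step 3.} It remains to solve \eqref{eqn-opt} when $\rho>0$ a.e. Write $\pi=\pi^\eps=p\gamma$. Suppose that $p$ vanishes on a bounded set of positive measure, and let $\eta$ be the normalized restriction of $\gamma$ to that set. Then $I^\eps((1-t)\pi+t\eta)\le I^\eps(\pi)+t\log t+O(t)$, which contradicts optimality for small $t$. So $p>0$ a.e.

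Let $f$ be Borel with compact support, $|f|\le1$ and $E_\pi[f]=0$. For $|t|\le\frac12$, let $\pi_t=(1+tf)\pi$, with first marginal $\alpha_t\ge\alpha_0/2$. Let $u_t$ be convex with $(\nabla u_t)_\#\alpha_t=\mu$. It is finite everywhere because $\alpha_t$ has full support, and we normalize $u_t(0)=0$. Define $v_t$ in the same way.

We claim that $u_t\to u_0$ locally uniformly. Let $|x_0|\le R$ and $0\neq\xi\in\partial u_t(x_0)$. For a.e.\ $x$ in the unit ball around $x_0+2\xi/|\xi|$, monotonicity gives $3|\nabla u_t(x)|\ge\langle\xi,x-x_0\rangle\ge|\xi|$. Therefore
\begin{equation*}
\mom(\mu)=\int|\nabla u_t|^2\md\alpha_t\ge\frac{|\xi|^2}{18}\inf_{|x|\le R+2}\alpha_0(B(x,1)),
\end{equation*}
and the $u_t$ are locally equi-Lipschitz. If $\tilde u$ is a limit along some $t_n\to0$, the gradients converge a.e., and so $(\nabla\tilde u)_\#\alpha_0=\mu$. Theorem \ref{thm-known}(i) gives $\tilde u=u_0$, which proves the claim.

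With $u=u_t$, the inequality \eqref{eqn-kant} holds for $\alpha_0$ and is an equality for $\alpha_t$. Hence
\begin{equation*}
0\le I^\eps(\pi_t)-I^\eps(\pi)\le t\,E_\pi[f\,(\log p-w_{u_t,v_t})]+O(t^2).
\end{equation*}
Letting $t\to0$ from both sides yields $E_\pi[f(\log p-w_{u_0,v_0})]=0$ for every such $f$. Thus $\log p-w_{u_0,v_0}$ is a.e.\ constant, and we absorb the constant into $u_0$.
\end{proof}

\section{The entropy envelope}\label{sec-env}
Apply Theorem \ref{thm-dual} with $\rho\equiv1$ and use \eqref{eqn-chain}. We find that $M_\eps(\mu)$ is attained at a measure $\mu_\eps$ with density proportional to $\exp(\eps^{-1}(u-\frac12|x|^2))$, where $u$ is convex and $(\nabla u)_\#\mu_\eps=\mu$. For general $\rho$, put
\begin{equation*}
R_\eps:=V_\eps-M_\eps(\mu)-M_\eps(\nu).
\end{equation*}
The chain rule \eqref{eqn-chain} then gives
\begin{equation}\label{eqn-sandwich}
F(\pi^\eps)\le R_\eps\le\inf_{\pi\in\Pi(\mu_\eps,\nu_\eps)}F(\pi).
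\end{equation}

\begin{lem}\label{lem-env}
For every $\mu\in\Pt(\R^d)$, the following hold.
\begin{enumerate}[(i)]
\item $W_2^2(\mu,\mu_\eps)\le d\eps$ and $\mom(\mu_\eps)\le\mom(\mu)+2d\eps$.
\item There is a coupling $(X,X'')$ of $\mu$ and $\mu_\eps$ with $E[X''|X]=X$ and $E|X''-X|^2\le2d\eps$.
\item $-\frac d2\log(2\pi)-\frac12\mom(\mu)-d\eps\le M_\eps(\mu)\le-\frac d2\log(2\pi\eps)$, with equality on the right for a Dirac mass.
\item $M_\eps(\mu)\le\Ent(\mu)$, and $M_\eps(\mu)\to\Ent(\mu)$ as $\eps\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $X'\sim\mu_\eps$ and $X=\nabla u(X')$. Lemma \ref{lem-ibp} applies to $\mu_\eps$, with $\zeta(X')=(X'-X)/\eps$. The field $\xi=\nabla u-\Id$ has $\dv\xi\ge-d$, so $E|X'-X|^2\le d\eps$. The field $\xi=-\Id$ gives $E\langle X',X'-X\rangle\le d\eps$. Since $|X'|^2-|X|^2\le2\langle X',X'-X\rangle$, part (i) follows.

Let $\phi$ be smooth, convex and Lipschitz, and let $u_\delta$ be a mollification of $u$. The divergence of $\nabla\phi\circ\nabla u_\delta$ is the trace of a product of two positive semidefinite matrices, so it is nonnegative. By bounded convergence, $\dv(\nabla\phi\circ\nabla u)\ge0$. Hence
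\begin{equation*}
E[\phi(X')-\phi(X)]\ge E\langle\nabla\phi(X),X'-X\rangle\ge0 .
\end{equation*}
Mollifying $\phi$ removes the smoothness requirement, and Theorem \ref{thm-known}(iv) provides a martingale coupling. It satisfies $E|X''-X|^2=\mom(\mu_\eps)-\mom(\mu)$, which proves (ii).

We have $M_\eps(\mu)\ge\Ent(\mu_\eps)$. With (i) and \eqref{eqn-entlow}, this gives the lower bound in (iii). The competitor $\mu*N(0,\eps\Id)$ gives the upper bound, and the Gibbs variational principle gives equality for a Dirac mass. For (iv), use the competitor $\mu$ and the lower semicontinuity of $\Ent$ along $\mu_\eps\to\mu$.
\end{proof}

The next lemma lets us cut a marginal into pieces. The supports of the pieces may overlap.

\begin{lem}\label{lem-mix}
Let $\mu=\sum_ip_i\mu_i\in\Pt(\R^d)$ be a countable mixture with $h(p)<\infty$. Then
\begin{equation*}
M_\eps(\mu)-\sum_ip_iM_\eps(\mu_i)+h(p)\ge0 .
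\end{equation*}
If the $\mu_i$ are mutually singular, the left-hand side tends to $0$ as $\eps\to0$.
\end{lem}
\begin{proof}
The series converges absolutely by Lemma \ref{lem-env}(iii). Let $\alpha_i$ be the image of $\mu_i$ under the kernel of an optimal coupling from $\mu$ to $\mu_\eps$. Then $\mu_\eps=\sum_ip_i\alpha_i$ and $\ot(\mu,\mu_\eps)\ge\sum_ip_i\ot(\mu_i,\alpha_i)$. The inequality follows from \eqref{eqn-mix}.

Conversely, the competitor $\alpha^\eps=\sum_ip_i(\mu_i)_\eps$ and \eqref{eqn-mix} give
\begin{equation*}
M_\eps(\mu)\le\sum_ip_iM_\eps(\mu_i)-\sum_ip_iH((\mu_i)_\eps|\alpha^\eps).
\end{equation*}
By Lemma \ref{lem-env}(i), $(\mu_i)_\eps\to\mu_i$ and $\alpha^\eps\to\mu$ weakly. By lower semicontinuity and Fatou's lemma, the last sum has limit inferior at least $\sum_ip_iH(\mu_i|\mu)$. For mutually singular $\mu_i$, this equals $h(p)$.
\end{proof}

\begin{prop}\label{prop-dim}
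For every $\mu\in\Pt(\R^d)$ and $\eps>0$, we have $|M_\eps(\mu)+\frac d2\log\eps+h_{\sqrt\eps}(\mu)|\le2d$.
\end{prop}
\begin{proof}
Spread the mass of each grid cube $Q$ of side $\sqrt\eps$ uniformly over $Q$. The resulting measure $\alpha$ has $\ot(\mu,\alpha)\le d\eps/2$ and $\Ent(\alpha)=-\frac d2\log\eps-h_{\sqrt\eps}(\mu)$. This gives the upper bound. For a probability measure $\mu_Q$ on $Q$, the Gibbs principle gives
\begin{equation*}
M_\eps(\mu_Q)\ge-\log\int e^{-\operatorname{dist}(x,Q)^2/2\eps}\md x=-\tfrac d2\log\eps-d\log(1+\sqrt{2\pi}).
\end{equation*}
The lower bound now follows from Lemma \ref{lem-mix}.
\end{proof}

To identify the constant term we need some geometry. A Borel set is a \emph{$(k,\ell)$-graph} if it is contained in $\{x+f(x):x\in P\}$, for a $k$-dimensional linear subspace $P\subseteq\R^d$ and an $\ell$-Lipschitz map $f:P\to P^\perp$. A point is a $(0,0)$-graph, and every Borel set is a $(d,0)$-graph.

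\begin{defn}\label{defn-strat}
We call $\mu\in\Pt(\R^d)$ \emph{stratified} if there are countably many disjoint $(k_i,1)$-graphs $A_i$, with masses $p_i=\mu(A_i)>0$, such that
\begin{equation*}
\mu\ll\sigma_\mu:=\sum_i(2\pi)^{(d-k_i)/2}\,\mathcal H^{k_i}|_{A_i},\qquad\log\frac{\mathrm d\mu}{\mathrm d\sigma_\mu}\in L^1(\mu),\qquad h(p)<\infty .
\end{equation*}
\end{defn}

Within $\Pt$, this class contains the atomic measures of finite Shannon entropy and the densities of finite entropy on $\R^d$ or on a compact $C^1$ submanifold. It also contains finite mixtures of these.

\begin{prop}\label{prop-strat}
If $\mu$ is stratified, then $\dim\mu=\sum_ip_ik_i$ and
\begin{equation*}
M_\eps(\mu)=-\tfrac{d-\dim\mu}{2}\log\eps+H(\mu|\sigma_\mu)+o(1).
\end{equation*}
\end{prop}
\begin{proof}
\emph{Step 1.} We first treat one piece. Let $\beta\in\Pt$ be carried by a $(k,\ell)$-graph $A$ with $\ell\le1$, and suppose that $H_\beta:=H(\beta|\mathcal H^k|_A)$ is finite. Put $\Lambda=1+\ell$ and
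\begin{equation*}
e_\eps(\beta):=M_\eps(\beta)+\tfrac{d-k}2\log(2\pi\eps).
\end{equation*}
If $k=0$, then $e_\eps(\beta)=H_\beta=0$. Otherwise, let $\alpha$ be the projection of $\beta$ on $P$.

The shear $x+y\mapsto x+y+f(x)$ of $P\oplus P^\perp$ preserves Lebesgue measure and sends $\alpha\otimes\delta_0$ to $\beta$. Both it and its inverse are $\Lambda$-Lipschitz. Therefore
\begin{equation*}
M_{\Lambda^2\eps}(\alpha\otimes\delta_0)\le M_\eps(\beta)\le M_{\eps/\Lambda^2}(\alpha\otimes\delta_0).
\end{equation*}
Both $\ot$ and $\Ent$ are superadditive over the two factors, with equality for products. Hence $M_\eps(\alpha\otimes\delta_0)=M_\eps(\alpha)-\frac{d-k}2\log(2\pi\eps)$, where $M_\eps(\alpha)$ is computed in $P$. It follows that
\begin{equation*}
M_{\Lambda^2\eps}(\alpha)-(d-k)\ell\le e_\eps(\beta)\le\Ent(\alpha)+(d-k)\ell .
\end{equation*}
The area element of the graph lies in $[1,\Lambda^k]$, so $H_\beta\le\Ent(\alpha)\le H_\beta+k\ell$. By Lemma \ref{lem-env}(iii) and (iv), we conclude that
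\begin{equation}\label{eqn-piece}
-C_d-\tfrac12\mom(\beta)\le e_\eps(\beta)\le H_\beta+d\ell\quad(\eps\le1),\qquad\liminf_{\eps\to0}e_\eps(\beta)\ge H_\beta-d\ell,
\end{equation}
where $C_d$ depends only on $d$.

\emph{Step 2.} Let $A_i$ be a $(k_i,\ell_i)$-graph with $\ell_i\le1$. Put $\mu_i=\mu(\cdot|A_i)$ and $\bar k=\sum_ip_ik_i$. Then
\begin{equation*}
H(\mu|\sigma_\mu)=\sum_ip_iH_{\mu_i}-h(p)-\tfrac{d-\bar k}2\log(2\pi).
\end{equation*}
We sum \eqref{eqn-piece} over the pieces and apply Lemma \ref{lem-mix}. The first inequality in \eqref{eqn-piece} justifies Fatou's lemma. We obtain
\begin{equation}\label{eqn-limpts}
\limsup_{\eps\to0}\bigl|M_\eps(\mu)+\tfrac{d-\bar k}2\log\eps-H(\mu|\sigma_\mu)\bigr|\le d\sum_ip_i\ell_i .
\end{equation}

\emph{Step 3.} Fix $\delta\in(0,1)$. Up to an $\mathcal H^k$-null set, a $k$-dimensional Lipschitz graph is covered by countably many $C^1$ submanifolds of dimension $k$ \citep[3.2.29]{federer}. Each of these is locally a $(k,\delta)$-graph over a tangent plane, where we extend the graphing map by Kirszbraun's theorem.

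We can therefore split finitely many of the $A_i$ into finitely many pieces each, in such a way that the pieces which are not $(k_i,\delta)$-graphs have total mass at most $\delta$. Pieces of zero mass are discarded. This refinement keeps $h(p)$ finite, and it changes neither $\bar k$ nor $H(\mu|\sigma_\mu)$. The right-hand side of \eqref{eqn-limpts} becomes at most $2d\delta$, so the left-hand side is zero. Finally, Proposition \ref{prop-dim} gives $\dim\mu=\bar k$.
\end{proof}

\section{Blow-up limit for general marginals}\label{sec-blowup}
Let $\underline\rho(z):=\inf_{z'}\{\rho(z')+|z-z'|\}$ be the largest $1$-Lipschitz minorant of $\rho$.

\begin{asmp}\label{asmp-blowup}
The density $\rho$ is continuous at $\mu\otimes\nu$-almost every point, $S<\infty$, and $\log\underline\rho\in L^1(\pi^0)$.
\end{asmp}

\begin{thm}\label{thm-blowup}
Under Assumption \ref{asmp-blowup}, the following hold as $\eps\to0$.
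\begin{enumerate}[(i)]
\item $V_\eps=M_\eps(\mu)+M_\eps(\nu)+S+o(1)$ and $W_2(\pi^\eps,\pi^0)\to0$.
\item $V_\eps=-d\log\eps-h_{\sqrt\eps}(\mu)-h_{\sqrt\eps}(\nu)+O(1)$. In particular, \eqref{eqn-kappa} holds whenever $\dim\mu$ and $\dim\nu$ exist.
\item Suppose that $\mu$ and $\nu$ are stratified, and put $\sigma=\rho\,\sigma_\mu\otimes\sigma_\nu$. Then $\pi^0$ is the unique minimizer of $H(\cdot|\sigma)$ on $\Pi(\mu,\nu)$, the expansion \eqref{eqn-two} holds, and
\begin{equation*}
\ot(\mu,\pi^\eps_x)+\ot(\nu,\pi^\eps_y)=\kappa\eps+o(\eps).
\end{equation*}
\end{enumerate}
\end{thm}

\begin{rmk}
Assumption \ref{asmp-blowup} holds in each of the following cases.
\begin{enumerate}[(a)]
\item The supports are compact, and $\rho$ is positive and continuous at each point of their product. Then $\underline\rho$ is continuous and positive on that compact set. In particular, part (iii) contains Theorem 4.2 of \citet{jxz}.
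\item The density is continuous and $\rho\ge e^{-C(1+|z|^2)}$. Then $\underline\rho$ obeys a bound of the same form, and all marginals in $\Pt$ are allowed.
\item The density is $\theta$-H\"older with constant $K$, and $S<\infty$. Then $\underline\rho\ge\min\{\rho/2,(\rho/2K)^{1/\theta}\}$ and $E_{\pi^0}[c]\le S$. Here $\rho$ may vanish.
\end{enumerate}
Example \ref{exam-minorant} shows that the condition on $\underline\rho$ cannot be omitted.
\end{rmk}

\begin{proof}
\emph{Step 1.} We construct a competitor for $\eps<1$. Let $Z=(X,Y)\sim\pi^0$. Given $Z$, draw $X'$ and $Y'$ independently, using the kernels of optimal couplings from $\mu$ to $\mu_\eps$ and from $\nu$ to $\nu_\eps$. Put $Z'=(X',Y')$. By Lemma \ref{lem-env}(i), $E|Z'-Z|^2\le2d\eps$. By data processing,
\begin{equation}\label{eqn-shadow}
\tfrac1{2\eps}E|Z'-Z|^2+\Ent(Z')\le M_\eps(\mu)+M_\eps(\nu)+\MI(\pi^0).
\end{equation}
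The cost $E[c(Z')]$ may be infinite, so we modify $Z'$. Let $r=\underline\rho(Z)/2$. Then $\log r$ is integrable, and $\rho\ge r$ on the closed ball of radius $r$ around $Z$. Let $B=\{|Z'-Z|>r\}$ and $\delta=P(B)$. By Chebyshev's inequality and the integrability of $\log r$,
\begin{equation}\label{eqn-bad}
\delta\le P(r\le\eps^{1/4})+2d\sqrt\eps=o\bigl(1/\log(1/\eps)\bigr).
\end{equation}
Let $\xi$ be uniform on the unit ball of $\R^{2d}$ and independent of $(Z,Z')$. Define $Z''=Z'$ on $B^c$ and $Z''=Z+r\sqrt\eps\,\xi$ on $B$. Then
\begin{equation}\label{eqn-closer}
|Z''-Z|\le\min\{|Z'-Z|,r\}.
\end{equation}

\emph{Step 2.} We show that $\limsup R_\eps\le S$. By \eqref{eqn-closer}, $Z''\to Z$ in probability and $0\le c(Z'')\le\log(1/r)$. Since $\pi^0\ll\mu\otimes\nu$, the function $c$ is almost surely continuous at $Z$. Dominated convergence gives $E[c(Z'')]\to E_{\pi^0}[c]$.

By convexity of the entropy,
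\begin{equation*}
\Ent(Z'')\le(1-\delta)\Ent(Z'|B^c)+E\bigl[\1_B\bigl(\Ent(\xi)-2d\log r-d\log\eps\bigr)\bigr].
\end{equation*}
The last term tends to zero by \eqref{eqn-bad}. By \eqref{eqn-mix}, and by \eqref{eqn-entlow} applied to the law of $Z'$ given $B$,
\begin{equation*}
(1-\delta)\Ent(Z'|B^c)\le\Ent(Z')+h(\delta,1-\delta)+\delta d\log(2\pi)+\tfrac12E[\1_B|Z'|^2].
\end{equation*}
Here $\frac12E[\1_B|Z'|^2]\le E[\1_B|Z|^2]+2d\eps\to0$. Thus $\Ent(Z'')\le\Ent(Z')+o(1)$. Together with \eqref{eqn-shadow} and \eqref{eqn-closer}, this gives
\begin{equation*}
V_\eps\le\tfrac1{2\eps}E|Z''-Z|^2+\Ent(Z'')+E[c(Z'')]\le M_\eps(\mu)+M_\eps(\nu)+S+o(1).
\end{equation*}

\emph{Step 3.} We prove the matching lower bound. Let $\tau_\eps=\ot(\mu,\pi_x^\eps)+\ot(\nu,\pi_y^\eps)$. Step 2 and Lemma \ref{lem-env}(iii) give
\begin{equation*}
V_1+(\eps^{-1}-1)\tau_\eps\le V_\eps\le-d\log\eps+O(1).
\end{equation*}
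Hence $\tau_\eps\to0$. Every sequence $\eps_n\to0$ therefore has a subsequence along which $\pi^{\eps_n}$ converges in $W_2$ to some $\pi\in\Pi(\mu,\nu)$. Let $c_*$ be the lower semicontinuous envelope of $c$. Along this subsequence, \eqref{eqn-sandwich} yields
\begin{equation*}
S\ge\limsup_nR_{\eps_n}\ge\liminf_nR_{\eps_n}\ge\liminf_nF(\pi^{\eps_n})\ge\MI(\pi)+E_\pi[c_*].
\end{equation*}
In particular $\pi\ll\mu\otimes\nu$, so $c_*=c$ holds $\pi$-a.e. The right-hand side is then $F(\pi)\ge S$. Thus $\pi=\pi^0$ and $R_{\eps_n}\to S$, which proves (i).

\emph{Step 4.} Part (ii) follows from (i) and Proposition \ref{prop-dim}. For stratified marginals and $\pi\in\Pi(\mu,\nu)$, we have
\begin{equation*}
H(\pi|\sigma)=F(\pi)+H(\mu|\sigma_\mu)+H(\nu|\sigma_\nu).
\end{equation*}
This identifies the minimizer, and \eqref{eqn-two} follows from Proposition \ref{prop-strat}. Finally, for $t>0$, testing $I^{\eps/t}$ with $\pi^\eps$ gives $V_{\eps/t}-V_\eps\le(t-1)\tau_\eps/\eps$. The left-hand side tends to $\kappa\log t$. Letting $t\to1$ from each side shows that $\tau_\eps/\eps\to\kappa$.
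\end{proof}

\section{Uniform error bounds}\label{sec-rate}
\begin{asmp}\label{asmp-rate}
The cost $c\ge0$ is of class $C^2$, and $\nabla^2c$ has operator norm at most $L$ everywhere.
\end{asmp}

Under this assumption, $S\le E_{\mu\otimes\nu}[c]$ is bounded in terms of $c$ and the second moments of the marginals. Let $(u,v)$ solve \eqref{eqn-opt}, and define
\begin{equation*}
\hat\pi^\eps:=(\nabla(u\oplus v))_\#\pi^\eps\in\Pi(\mu,\nu).
\end{equation*}
For discrete marginals, $\hat\pi^\eps$ records the mass that $\pi^\eps$ gives to each product of Laguerre cells.

\begin{thm}\label{thm-rate}
Under Assumption \ref{asmp-rate}, for all $\mu,\nu\in\Pt(\R^d)$ and all $\eps>0$ with $L\eps\le1$,
\begin{gather*}
-(10d+3S)L\eps\le V_\eps-M_\eps(\mu)-M_\eps(\nu)-S\le2dL\eps,\\
H(\hat\pi^\eps|\pi^0)\le(12d+3S)L\eps,\qquad W_2^2(\pi^\eps,\hat\pi^\eps)\le(8d+2S)\eps .
\end{gather*}
\end{thm}

\begin{rmk}
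Mass can move over distances of order $\sqrt\eps$, so a Lipschitz estimate on $c$ would only give an error of order $\sqrt\eps$. We remove the first-order term by a martingale coupling in the upper bound, and by integration by parts in the lower bound.
\end{rmk}

\begin{proof}
\emph{Step 1.} Let $Z\sim\pi^0$. Obtain $Z''$ by passing its two coordinates independently through the martingale kernels of Lemma \ref{lem-env}(ii). Then $Z''$ has marginals $\mu_\eps$ and $\nu_\eps$, with $E[Z''|Z]=Z$ and $E|Z''-Z|^2\le4d\eps$. Taylor's formula gives $E[c(Z'')]\le E[c(Z)]+2dL\eps$. By data processing and \eqref{eqn-sandwich},
\begin{equation}\label{eqn-upper}
F(\pi^\eps)\le R_\eps\le S+2dL\eps .
\end{equation}

\emph{Step 2.} Now let $Z'\sim\pi^\eps$, $\hat Z=\nabla(u\oplus v)(Z')$ and $D=Z'-\hat Z$. A nonnegative function with $L$-Lipschitz gradient satisfies $|\nabla c|^2\le2Lc$. So \eqref{eqn-upper} gives $E|\nabla c(Z')|^2\le2L(S+2d)$.

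The Lebesgue density of $\pi^\eps$ is $e^{w-c}$. Lemma \ref{lem-ibp} applies to it, with $\zeta(Z')=D/\eps+\nabla c(Z')$. The field $\xi=\nabla c$ has $\dv\xi\ge-2dL$, whence
\begin{equation*}
E\langle\nabla c(Z'),D\rangle\ge-\eps\bigl(2dL+E|\nabla c(Z')|^2\bigr)\ge-K,\qquad K:=(6d+2S)L\eps .
\end{equation*}
The field $\xi=\nabla(u\oplus v)-\Id$ has $\dv\xi\ge-2d$, whence
\begin{equation*}
E|D|^2\le\eps\bigl(2d-E\langle\nabla c(Z'),D\rangle\bigr)\le\eps(2d+K).
\end{equation*}
This proves the Wasserstein bound.

\emph{Step 3.} Taylor's formula at $Z'$ and Step 2 give
\begin{equation*}
E[c(Z')-c(\hat Z)]\ge E\langle\nabla c(Z'),D\rangle-\tfrac L2E|D|^2\ge-\tfrac32K-dL\eps=-(10d+3S)L\eps .
\end{equation*}
By data processing, $\MI(\pi^\eps)\ge\MI(\hat\pi^\eps)$. Theorem \ref{thm-known}(ii) then yields
\begin{equation*}
F(\pi^\eps)\ge F(\hat\pi^\eps)-(10d+3S)L\eps\ge S+H(\hat\pi^\eps|\pi^0)-(10d+3S)L\eps .
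\end{equation*}
Comparison with \eqref{eqn-upper} proves the remaining bounds.
\end{proof}

\section{Expansion to all orders}\label{sec-all}
\begin{asmp}\label{asmp-all}
The marginals have smooth positive densities with respect to the volume measures of smooth compact embedded submanifolds $\Sigma_\mu,\Sigma_\nu\subset\R^d$ without boundary. These have dimensions $k,l\ge0$ and need not be connected. The density $\rho$ is smooth and positive near $\Sigma:=\Sigma_\mu\times\Sigma_\nu$.
\end{asmp}

In this setting $\Sigma$ has codimension $2\kappa=2d-k-l$, and $\sigma=(2\pi)^\kappa\rho\operatorname{vol}_\Sigma$. Let $\mathrm{II}$ be the second fundamental form of $\Sigma$, and let $\mathbf H=\tr\mathrm{II}$. For a normal vector $n$, let $A_n=\langle\mathrm{II},n\rangle$ be the shape operator. The Gauss equation reads $\Scal=|\mathbf H|^2-|\mathrm{II}|^2$. The subscript $\Sigma$ marks intrinsic derivatives.

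Let $\mathcal S$ be the space of functions $a\oplus b$ on $\Sigma$ with $a,b$ smooth. By Theorem \ref{thm-known}(iii), $\Phi_0:=\log(\mathrm d\pi^0/\mathrm d\sigma)$ has the form $a\oplus b$ with $a,b$ bounded. The first marginal constraint reads $e^{-a(x)}\frac{\mathrm d\mu}{\mathrm d\sigma_\mu}(x)=\int e^{b(y)}\rho(x,y)\,\sigma_\nu(\mathrm dy)$, and the second is symmetric. Hence $\Phi_0\in\mathcal S$.

\begin{thm}\label{thm-all}
Under Assumption \ref{asmp-all}, there are real numbers $C_1,C_2,\dots$ such that, for every $N\ge1$,
\begin{equation*}
V_\eps=-\kappa\log\eps+H(\pi^0|\sigma)+\sum_{j=1}^NC_j\eps^j+O(\eps^{N+1}).
\end{equation*}
The first of them is
\begin{equation*}
C_1=-\frac12\int_\Sigma\Bigl(|\nabla_\Sigma\Phi_0|^2+\Scal+\frac{\Delta^\perp\rho-2\langle\mathbf H,\nabla\rho\rangle}{\rho}\Bigr)\md\pi^0 .
\end{equation*}
\end{thm}

\begin{rmk}
For finite supports, $C_1=-\frac12E_{\pi^0}[\Delta\rho/\rho]$. If $\rho$ is constant near $\Sigma$, then $C_1$ depends on the supports only through their intrinsic geometry. Indeed, writing $\pi^0=e^{-f}\operatorname{vol}_\Sigma$, we have $-2C_1=\int(|\nabla_\Sigma f|^2+\Scal)e^{-f}\md{\operatorname{vol}_\Sigma}$. This is the $\mathcal F$-functional of \citet{perelman}.
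\end{rmk}

\begin{proof}
We build approximate potentials, together with a primal competitor whose duality gap is quadratic in their error.

\emph{Step 1.} Fix $J\ge0$ and functions $\Phi_1,\dots,\Phi_J\in\mathcal S$, to be chosen in Step 4. Write $\Phi=\sum_{j=0}^J\eps^j\Phi_j=a\oplus b$, and define the convex functions
\begin{align*}
u(x')&=\max_{x\in\Sigma_\mu}\{\langle x,x'\rangle-\tfrac12|x|^2+\eps a(x)\}-\kappa\eps\log\eps,\\
v(y')&=\max_{y\in\Sigma_\nu}\{\langle y,y'\rangle-\tfrac12|y|^2+\eps b(y)\}.
\end{align*}
The associated exponent is
\begin{equation}\label{eqn-w}
w(z')=-\kappa\log\eps+\max_{z\in\Sigma}\Bigl\{\Phi(z)-\frac{|z-z'|^2}{2\eps}\Bigr\}.
\end{equation}
On $\Sigma$ we have $u^*\oplus v^*\le\frac12|z|^2-\eps\Phi+\kappa\eps\log\eps$. So Theorem \ref{thm-dual}(i) gives
\begin{equation}\label{eqn-D}
V_\eps\ge D_\eps:=-\kappa\log\eps+E_{\pi^0}[\Phi]-\int e^w\md\gamma+1 .
\end{equation}

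\emph{Step 2.} We locate the maximizer in \eqref{eqn-w}. For $z\in\Sigma$ and a normal vector $n$ at $z$, put
\begin{equation*}
G(z,n)=z-\eps\nabla_\Sigma\Phi(z)+n .
\end{equation*}
Let $z'=G(z,n)$. Replacing $z$ by $\tilde z\in\Sigma$ changes $\eps$ times the expression in braces in \eqref{eqn-w} by
\begin{equation*}
\eps\bigl(\Phi(\tilde z)-\Phi(z)-\langle\nabla_\Sigma\Phi(z),\tilde z-z\rangle\bigr)+\langle n,\tilde z-z\rangle-\tfrac12|\tilde z-z|^2 .
\end{equation*}
Since $\Sigma$ is smooth, compact and embedded, this is at most $(C\eps+C|n|-\frac12)|\tilde z-z|^2$. We can thus fix a small $r>0$ such that, for all small $\eps$ and all $|n|<r$, the point $z$ is the unique maximizer. We also take $r$ so small that $\rho$ is smooth within distance $2r$ of $\Sigma$.

In particular, $G$ is injective on $\{|n|<r\}$. Let $\Omega$ be the image of this set, and define $T:\Omega\to\Sigma$ by $T(G(z,n))=z$. For any $z'$, a maximizer $z$ satisfies the first-order condition $z'=G(z,n)$ for some normal vector $n$. If $z'\notin\Omega$, then $|z-z'|\ge|n|\ge r$. Consequently,
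\begin{equation}\label{eqn-tail}
\int_{\Omega^c}e^w\md\gamma\le C\eps^{-\kappa}e^{-r^2/4\eps}\int e^{-\operatorname{dist}(z',\Sigma)^2/4\eps}\md z',
\end{equation}
which is smaller than every power of $\eps$.

\emph{Step 3.} The differential of $G$ is block triangular with respect to the tangent and normal directions. Its normal block is the identity, and its tangent block is $\Id-\eps\nabla^2_\Sigma\Phi-A_n$, which is positive definite for small $r$ and $\eps$. Moreover, $|G(z,n)-z|^2=\eps^2|\nabla_\Sigma\Phi|^2+|n|^2$. A change of variables gives $T_\#(\1_\Omega e^w\gamma)=g^\eps\pi^0$, where
\begin{equation*}
g^\eps(z)=\frac{e^{\Phi-\Phi_0-\frac\eps2|\nabla_\Sigma\Phi|^2}}{\rho(z)}\int_{|n|<r}\rho(G(z,n))\det\bigl(\Id-\eps\nabla_\Sigma^2\Phi-A_n\bigr)\frac{e^{-|n|^2/2\eps}}{(2\pi\eps)^\kappa}\md n .
\end{equation*}
The last factor is the density of $N(0,\eps\Id)$ on the normal space. All other factors are smooth in $(\eps,z,n)$ up to $\eps=0$, and we expand them by Taylor's formula in $(\eps,n)$. Odd moments vanish, and the cutoff at $r$ has an exponentially small effect. This gives an asymptotic expansion
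\begin{equation*}
g^\eps\sim1+\sum_{j\ge1}\eps^jg_j,
\end{equation*}
uniformly on $\Sigma$, with smooth coefficients. Derivatives of $\Phi$ occur only with a factor $\eps$. Hence $g_j=\Phi_j+r_j$, where $r_j$ is determined by $\Phi_0,\dots,\Phi_{j-1}$, and where $\Phi_j=0$ for $j>J$.

\emph{Step 4.} For $j=1,\dots,J$ in turn, let $\Phi_j$ be the orthogonal projection of $-r_j$ in $L^2(\pi^0)$ onto
\begin{equation*}
\{a\oplus b:a\in L^2(\mu),\ b\in L^2(\nu)\}.
\end{equation*}
This subspace is closed, because it is closed in $L^2(\mu\otimes\nu)$ and $\mathrm d\pi^0/\mathrm d(\mu\otimes\nu)$ is smooth and positive. Orthogonality means that
\begin{equation}\label{eqn-orth}
E_{\pi^0}[g_j|X]=E_{\pi^0}[g_j|Y]=0 .
\end{equation}
If $\Phi_j=a_j\oplus b_j$, this reads $a_j(x)=-E_{\pi^0}[r_j+b_j(Y)|X=x]$, and symmetrically for $b_j$. The conditional densities are smooth, so $\Phi_j\in\mathcal S$.

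Let $\tilde g=1+\sum_{j=1}^J\eps^jg_j$. By \eqref{eqn-orth}, $\tilde g\pi^0\in\Pi(\mu,\nu)$ for small $\eps$. Define $\tilde\pi=qe^w\gamma$, where $q=(\tilde g/g^\eps)\circ T$ on $\Omega$ and $q=0$ elsewhere. Then $T_\#\tilde\pi=\tilde g\pi^0$, so $T$ couples the marginals of $\tilde\pi$ with $\mu$ and $\nu$. By \eqref{eqn-w},
\begin{equation*}
V_\eps\le E_{\tilde\pi}\Bigl[\frac{|Tz'-z'|^2}{2\eps}+w+\log q\Bigr]=-\kappa\log\eps+E_{\pi^0}[\Phi]+E_{\tilde\pi}[\log q].
\end{equation*}
On $\Omega$ we have $q=1+O(\eps^{J+1})$. Subtracting \eqref{eqn-D} and using \eqref{eqn-tail}, we find
\begin{equation*}
0\le V_\eps-D_\eps\le\int(q\log q-q+1)e^w\md\gamma\le\int(q-1)^2e^w\md\gamma=O(\eps^{2J+2}).
\end{equation*}
By Step 3, $D_\eps+\kappa\log\eps$ has an asymptotic power series with constant term $E_{\pi^0}[\Phi_0]=H(\pi^0|\sigma)$. Since $J$ is arbitrary, so does $V_\eps+\kappa\log\eps$.

\emph{Step 5.} Taking $J=0$ gives $C_1=-E_{\pi^0}[r_1]$. We have
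\begin{equation*}
\det(\Id-A_n)=1-\langle\mathbf H,n\rangle+\tfrac12\bigl((\tr A_n)^2-\tr A_n^2\bigr)+O(|n|^3).
\end{equation*}
By the Gauss equation, the quadratic term has Gaussian mean $\frac\eps2\Scal$. Collecting the terms of order $\eps$ in $g^\eps$ yields
\begin{equation*}
r_1=-\tfrac12|\nabla_\Sigma\Phi_0|^2-\Delta_\Sigma\Phi_0-\langle\nabla_\Sigma\Phi_0,\nabla\log\rho\rangle+\tfrac12\Scal+\frac{\Delta^\perp\rho-2\langle\mathbf H,\nabla\rho\rangle}{2\rho}.
\end{equation*}
Since $\pi^0$ is proportional to $e^{\Phi_0}\rho\operatorname{vol}_\Sigma$, integration by parts on $\Sigma$ gives
\begin{equation*}
E_{\pi^0}[\Delta_\Sigma\Phi_0+\langle\nabla_\Sigma\Phi_0,\nabla\log\rho\rangle]=-E_{\pi^0}|\nabla_\Sigma\Phi_0|^2 .
\end{equation*}
The formula for $C_1$ follows.
\end{proof}

\section{Examples}\label{sec-exam}
\begin{exam}[A constant term need not exist]
Let $d=1$, let $\gamma$ be standard Gaussian, and let $\nu=\delta_0$. For $A\subseteq\{1,2,\dots\}$, let $\mu$ be the law of $\sum_{j\in A}2^{-j}\beta_j$, where the $\beta_j$ are independent fair bits. Theorem \ref{thm-blowup}(ii) gives
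\begin{equation*}
V_{4^{-n}}=\bigl(2n-|A\cap[1,n]|\bigr)\log2+O(1).
\end{equation*}
If $A$ has no asymptotic density, then $V_\eps/\log(1/\eps)$ does not converge. If $A$ has density $\theta$ and $|A\cap[1,n]|-\theta n$ is unbounded, then \eqref{eqn-kappa} holds but $V_\eps+\kappa\log\eps$ is unbounded. So \eqref{eqn-two} does not extend to all marginals.
\end{exam}

\begin{exam}[The condition on $\underline\rho$]\label{exam-minorant}
Let $d=1$, $\mu=\sum_{i\ge1}2^{-i}\delta_i$ and $\nu=\delta_0$. Both are stratified. Add narrow bumps to a rapidly decaying background to obtain a smooth probability density $0<\rho\le1$ with $\inf_i\rho(i,0)>0$ and $\gamma(x\ge i-\frac12)\le e^{-8^i}$ for all $i\ge1$. Then $S<\infty$.

If $\pi(x\ge i-\frac12)\ge2^{-i-1}$, data processing gives $H(\pi|\gamma)\ge2^{-i-1}8^i-\log2$. Otherwise $\ot(\mu,\pi_x)\ge2^{-i-4}$. For $\eps=8^{-i}$ we conclude that $V_\eps\ge\eps^{-2/3}/16-\log2$. Thus, with infinitely many atoms, a smooth, positive and bounded density can produce a blow-up that is at least polynomial.
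\end{exam}

\begin{exam}[The value bounds of Theorem \ref{thm-rate}]
Let $c=\frac L2|z|^2$ and $\mu=\nu=N(0,s^2\Id)$, so that $S=dLs^2$. Let $t>0$ solve $t(t-s)=\eps(1-Lt^2)$. Up to a constant, $u=v=\frac s{2t}|\cdot|^2$ solves \eqref{eqn-opt}, and $\pi^\eps=N(0,t^2\Id)$. By \eqref{eqn-sandwich},
\begin{equation*}
R_\eps-S\ge dL(t^2-s^2)=2dL(1-Ls^2)\eps+o(\eps).
\end{equation*}
Since $s>0$ is arbitrary, the constant $2d$ cannot be lowered. For the same cost and two Dirac marginals, a Gaussian integral gives
\begin{equation*}
R_\eps-S=d\log(1+L\eps)-\frac{L\eps}{1+L\eps}S .
\end{equation*}
Hence the lower bound must contain a term of order $SL\eps$.
\end{exam}

\begin{exam}[The entropy bound of Theorem \ref{thm-rate}]
Let $d=1$, $c=\frac12(x-y)^2$, $\mu=\frac12(\delta_{-\eps}+\delta_\eps)$ and $\nu=\frac12(\delta_{-1}+\delta_1)$. Then $L=2$, and $S\le1$ for $\eps\le1$. By the symmetry $z\mapsto-z$, the pair $u=\eps|x|$, $v=|y|$ solves \eqref{eqn-opt} up to a constant. So $(X',Y')\sim\pi^\eps$ has density proportional to
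\begin{equation*}
\exp\Bigl(|x|-\frac{x^2+(|y|-1)^2}{2\eps}-\frac{(x-y)^2}2\Bigr).
\end{equation*}
The mean of $\operatorname{sign}(xy)$ is $\tanh\eps$ under $\pi^0$, and $E\tanh|X'Y'|$ under $\hat\pi^\eps$. As $\eps\to0$, the pair $(X'/\sqrt\eps,|Y'|)$ converges in law to $N(0,1)\otimes\delta_1$. Fatou's lemma and Pinsker's inequality give
\begin{equation*}
\liminf_{\eps\to0}\eps^{-1}H(\hat\pi^\eps|\pi^0)\ge\frac1\pi .
\end{equation*}
The order $\eps$ in the uniform bound is therefore attained by marginals with two atoms each.
\end{exam}

\end{document}
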